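# Stopping Certificates for Stochastic Gradient Descent with Stepsizes Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anytime-valid certificates for stochastic gradient descent (SGD) let the stopping time depend on the data, but they require each stepsize to be fixed before its sample is seen. Tuning the learning rate on the training stream violates this requirement. We study what can still be certified when the whole schedule is chosen with full knowledge of the data. For convex, Lipschitz, $L$-smooth losses and stepsizes at most $2/L$, we give an observable, dimension-free suboptimality bound that holds simultaneously for all times and all schedules. The price of tuning is governed by the total variation $\Lambda$ of the log-stepsize, however many schedules are tried. The resulting rate $\sqrt{(1+\Lambda)/T}$ is tight up to logarithms, so monotonicity can replace predictability. The threshold $2/L$ is sharp. Just above it, selecting a single constant stepsize in hindsight can leave averaged one-pass SGD with constant suboptimality, while the usual certificate reports $O(T^{-1/2})$.

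## 1 Introduction

A reported run of SGD is usually the result of two choices: when to stop, and which learning rate to keep. Aolaritei and Jordan [1] made the first choice statistically safe. Their confidence sequences bound the optimization error at all times at once, for any predictable stepsizes.

The second choice falls outside their guarantee. A user who replays the same data under several schedules and keeps the preferred run has made the first stepsize depend on the last sample. A union bound repairs this for a short list of candidates fixed in advance. It gives nothing for a search over a continuum, such as optimizing the whole schedule by differentiating through the run [16].

The difficulty is substantial. One-pass SGD has dimension-free guarantees because each iterate is independent of the sample it meets next. Tuning removes this independence, and uniform convergence over the domain cannot replace it in high dimension [9]. We therefore ask:

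> *Can a stopping certificate remain valid when the stepsizes are chosen after seeing the data?*

For convex losses, the answer depends on how much the schedule oscillates and on whether $\eta_sL\le2$.

### 1.1 Problem formulation

Let $z_1,z_2,\dots$ be i.i.d. and let $f(x)=\mathbb E F(x,z_1)$. Let $x^\star$ minimize $f$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$. Fix $x_1\in\mathcal X$ with $\|x_1-x^\star\|\le R$. A *schedule* $\eta$ is a sequence of positive numbers. Every schedule defines a run from $x_1$ on the same samples:
$$x^\eta_{s+1}=\Pi_{\mathcal X}(x^\eta_s-\eta_sg^\eta_s),\qquad g^\eta_s=\nabla F(x^\eta_s,z_s).$$

**Assumption 1.1 (Losses).** Each $F(\cdot,z)$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 1.2 (Noise).** For all $x\in\mathcal X$ and $u\in\mathbb R^d$, we have $\mathbb E\nabla F(x,z_1)=\nabla f(x)$ and
$$\mathbb E\exp\langle u,\nabla F(x,z_1)-\nabla f(x)\rangle\le\exp(\sigma^2\|u\|^2/2).$$

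Suppressing the superscript $\eta$, put
$$S_t=\sum_{s\le t}\eta_s,\qquad V_t=\sum_{s\le t}\eta_s^2,\qquad Q_t=\sum_{s\le t}\eta_s^2\|g_s\|^2,\qquad \bar F_t=\frac1{S_t}\sum_{s\le t}\eta_s\big(f(x_s)-f(x^\star)\big).$$
The average $\bar x_t=S_t^{-1}\sum_{s\le t}\eta_sx_s$ satisfies $f(\bar x_t)-f(x^\star)\le\bar F_t$. For one predictable schedule and a domain of diameter $R_x$, the certificate for $\bar F_t$ in [1] is
$$\frac{1}{2S_t}\Big(R_x^2+Q_t+7\sqrt{v_t\big(\log\tfrac2\alpha+\log\log(e+v_t)\big)}\Big),\qquad v_t=\max\{\sigma^2R_x^2V_t,\ 2\log\tfrac2\alpha+2\}.\tag{1}$$

### 1.2 Contributions

We move the quantifier over schedules inside the probability.

**Definition 1.3 (Tuning-valid confidence sequence).** Bounds $U_t^\eta$ are *tuning-valid* at level $\alpha$ over a class $\mathcal H$ of schedules if
$$\mathbb P\big(\forall\eta\in\mathcal H,\ \forall t\ge1:\ \bar F_t^\eta\le U_t^\eta\big)\ge1-\alpha.$$

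**Main contributions.**

1. **One certificate for all stable schedules.** Theorem 2.1 gives a tuning-valid bound computed from the reported run alone. It needs no record of the search, and its only new statistic is the total variation of $\log\eta_s$. Proposition 2.4 shows that the dependence on this statistic is optimal up to logarithms.

2. **A sharp threshold.** The guarantee holds for $\eta_sL\le2$. It fails if $2$ is replaced by any larger constant, even for constant stepsizes (Theorem 2.5 and Corollary 2.6). Implicit steps remove both the threshold and the smoothness assumption (Proposition 2.3).

### 1.3 Related work

**Time-uniform guarantees.** The certificates of [1] combine the classical analysis of SGD [17] with nonnegative supermartingales [12]. Later work treats strong convexity with predictable stepsizes [2], general stochastic recursions [7], and the best time-uniform rates for deterministic schedules [15]. These results follow a single run.

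**Stability and overfitting.** The condition $\eta\le2/L$ makes a gradient step nonexpansive, which underlies stability with respect to the sample [11]. Without smoothness, nearby runs can separate at rate $\eta\sqrt t$ [6], and full-batch gradient descent can overfit [3]. Our counterexample borrows the random penalty on nearly orthogonal directions from Feldman [9]. Storing information in the iterate and reading it with a convex function follows Schliserman, Sherman and Koren [19]. Our upper bound uses chaining with a prior at each scale, as in [5].

**Closest related work.** Analyses of AdaGrad allow $\eta_s$ to depend on the current gradient, by comparing it with a predictable proxy [4, 21]. They concern particular rules and allow no dependence on future samples. Parameter-free methods select from finite grids [8, 13] or use a validation sample [14]. Data-driven algorithm design gives bounds uniform over stepsizes [10] or schedules [20], using many independent problem instances. To our knowledge, no earlier result gives a dimension-free $\tilde O(T^{-1/2})$ guarantee simultaneously for all monotone schedules of order $T^{-1/2}$ on one data stream.

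### 1.4 Organization and notation

Section 2 states the certificate and its limits, and Section 3 derives stopping rules. Section 4 proves the two main theorems. The appendix proves the two propositions.

Norms are Euclidean, $\mathcal F_s=\sigma(z_1,\dots,z_s)$, and $\tilde O$ hides logarithmic factors.

## 2 Tuning-Valid Confidence Sequences

### 2.1 Below the threshold: suboptimality certificates

Fix a reference stepsize $\eta_0>0$ before seeing the data, and define
$$\Lambda_t=\sum_{s=1}^t\Big|\log\frac{\eta_s}{\eta_{s-1}}\Big|,\qquad \Gamma_t=(1+\Lambda_t)\log^3(et)+\log\frac1\alpha.$$

**Theorem 2.1 (Tuning-valid suboptimality bound).** There is a universal constant $C$ such that, under Assumptions 1.1 and 1.2, the following hold for every $\alpha\in(0,1)$.

(i) The bound
$$U_t=\frac{R^2+Q_t+C\sigma^2V_t\,\Gamma_t}{S_t}\tag{2}$$
is tuning-valid over all schedules with entries in $(0,1/L]$.

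(ii) If $\|\nabla F(x,z)\|\le G$ on $\mathcal X$, then (2) with $G^2V_t$ in place of $Q_t$ is tuning-valid over all schedules with entries in $(0,2/L]$.

The bound involves neither $d$ nor $L$. The proof gives $C=2^{39}$, so the theorem concerns rates and is not numerically competitive with (1).

**Remark 2.2 (Which schedules are cheap).** A monotone schedule has $\Lambda_t=|\log(\eta_1/\eta_0)|+|\log(\eta_t/\eta_1)|$. More generally, a bounded number of monotone phases in a polynomial range gives $\Lambda_t=O(\log et)$. Warm-up lengths, decay profiles and the times of learning-rate drops can therefore all be optimized on the training stream at polylogarithmic cost. ♣

**Proposition 2.3 (Implicit steps).** Suppose only that each $F(\cdot,z)$ is convex and $G$-Lipschitz on $\mathcal X$, and use the update
$$x_{s+1}=\arg\min_{x\in\mathcal X}\big\{\eta_sF(x,z_s)+\tfrac12\|x-x_s\|^2\big\}.$$
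Then the bound of Theorem 2.1(ii), with $\sigma=G$, is tuning-valid over all schedules.

### 2.2 The price of variation

Consider schedules in $[\eta_0,2\eta_0]$ with $\Lambda_T\le k$, where $k\ge1$, and runs on which the average of $\|g_s\|^2$ is at most $G^2$. If $\eta_0=R/\sqrt{T(G^2+k\sigma^2)}\le1/(2L)$, Theorem 2.1 gives
$$\bar F_T=\tilde O\Big(R\sqrt{(G^2+k\sigma^2)/T}\Big)$$
for all of them at once. A linear problem attains this order.

**Proposition 2.4 (Variation must be paid for).** Let $k$ divide $T$ and let $\eta_0\le1/(200\sqrt T)$. There is a problem on $[0,1]$ with linear losses, $R=\sigma=1$ and $\mathbb E g_s^2\le2$, with the following property. With probability at least $0.9$, some schedule with entries in $\{\eta_0,2\eta_0\}$ and $\Lambda_T\le k$ has
$$f(\bar x_T)-f(x^\star)\ge\tfrac18\sqrt{k/T}.$$

For large $k$, take $\eta_0=24/\sqrt{kT}$. Then $S_T\bar F_T\ge3$, whereas $R^2=1$ and both $V_T$ and $\mathbb EQ_T$ are $O(1/k)$. Thus any valid bound of the form (2) needs a factor $\Gamma_T$ of order at least $k$.

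### 2.3 Above the threshold: tuning overfits

Past $2/L$, every sufficiently large family of schedules can overfit, even when its members are almost identical.

**Theorem 2.5 (Overfitting above the threshold).** For each $\delta\in(0,1/4]$ there are $c,T_0>0$ such that the following holds for $T\ge T_0$ and $\eta_0=T^{-1/2}$. Let $\mathcal H$ be any set of $N$ schedules with entries in $[\eta_0,1.05\eta_0]\cap2^{-B}\mathbb Z$, no two of which agree on the first $\lfloor T/8\rfloor$ steps. Suppose that
$$\log N\ge\sqrt T,\qquad B+\log N\le\delta T/400.$$
Then there is a problem on the unit ball in dimension $O(T)$ that satisfies Assumptions 1.1 and 1.2 with
$$L=(2+4\delta)/\eta_0,\qquad R=1,\qquad\sigma=3,\qquad\|\nabla F\|\le3\text{ on }\mathcal X,$$
and on which, with probability at least $1-2/N$, some $\eta\in\mathcal H$ satisfies
$$f(\bar x^\eta_t)-f(x^\star)\ge c\,\frac{\log N}{T}\qquad\text{for all }t\in[T/2,T].$$

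**Corollary 2.6 (The constant 2 is sharp).** The conclusion holds with $\log N\ge\delta T/2000$, and hence with suboptimality bounded below independently of $T$, for each of the following families in $[\eta_0,(1+1/T)\eta_0]$:

(a) a family of constant schedules;

(b) a family of nonincreasing schedules whose entries have $O(\log T)$ binary digits.

*Proof.* Take $N=\lceil e^{\delta T/2000}\rceil$. For (a), let $B=\lfloor\delta T/800\rfloor$. The interval then contains at least $2^BT^{-3/2}-1\ge N$ grid points. For (b), let $B=\lceil3\log_2T\rceil$ and $k=\lfloor T/8\rfloor$. The interval contains at least $2k$ grid points, which give at least $\binom{2k}{k}\ge N$ decreasing sequences of length $k$. Extend each by its last value. ∎

These schedules have $\Lambda_T\le2/T$ and $\eta_sL\le(2+4\delta)(1+1/T)$. At time $T$, the bounds (1) and (2) are $\tilde O(T^{-1/2})$ on every one of them. Both are therefore violated with probability tending to one, although (1) is valid for each schedule separately.

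**Remark 2.7 (Scope).** Theorem 2.5 shows that a bad data-dependent choice exists. It does not assert that a particular tuning criterion makes that choice. Exponentially many candidates are necessary for constant error, since Azuma's inequality and a union bound give error $O(\sqrt{(\log N)/T})$ in this setting. We do not know whether the factor $\log^3(et)$ in Theorem 2.1 can be removed. ♣

## 3 Tuning-Valid Stopping Rules

For each schedule, let $\tau_\varepsilon^\eta=\inf\{t:U_t^\eta\le\varepsilon\}$.

**Corollary 3.1 (Stopping after tuning).** In either case of Theorem 2.1, with probability at least $1-\alpha$, every schedule in the stated class with $\tau^\eta_\varepsilon<\infty$ satisfies
$$f\big(\bar x^\eta_{\tau^\eta_\varepsilon}\big)-f(x^\star)\le\varepsilon.$$
In case (ii), fix $0<c_1\le c_2\le2/L$. Then, as $\varepsilon\to0$,
$$\tau^\eta_\varepsilon=O\big(\varepsilon^{-2}\log^{10}(1/\varepsilon)\big)$$
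uniformly over nonincreasing schedules with $c_1\le\eta_s\sqrt s\le c_2$.

*Proof.* The first claim holds on the event of Definition 1.3. For the second, $S_t\ge c_1\sqrt t$, and both $V_t$ and $\Lambda_t$ are $O(\log et)$. Hence $U_t=O(\log^5(et)/\sqrt t)$. ∎

Up to logarithms, this is the stopping-time complexity obtained in [1] for the single schedule $\eta_0s^{-1/2}$. Here the user may also rewind the run and revise earlier stepsizes any number of times.

## 4 Proofs of Theorems 2.1 and 2.5

### 4.1 Proof of Theorem 2.1

Consider two schedules of order $t^{-1/2}$ with relative difference $\rho$. Nonexpansiveness alone bounds the distance between their runs by $O(\rho\sqrt t)$. We obtain a bound of order $\sqrt\rho$ by charging the separation to the suboptimality of the runs themselves. Describing a schedule to relative precision $\rho$ takes $\tilde O((1+\Lambda_t)/\rho)$ bits, so the two effects balance at every scale of a chaining argument.

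Set $\iota=1$ in case (i) and $\iota=0$ in case (ii). Call a schedule *admissible* if its entries are at most $2/((1+\iota)L)$. Put $\kappa=1/100$.

**Step 1: Reduction to a noise term.** For $x,y\in\mathcal X$, let
$$\Delta_s(x,y)=f(x)-f(y)-F(x,z_s)+F(y,z_s).$$
Write this as an integral of the gradient noise along the segment $[y,x]$. Jensen's inequality and Assumption 1.2 show that, for $\mathcal F_{s-1}$-measurable $x,y$, it is conditionally sub-Gaussian with parameter $\sigma\|x-y\|$. By Hölder's inequality, such parameters are subadditive.

We use the following form of Ville's inequality [12]. If the $Y_s$ are adapted and conditionally sub-Gaussian with predictable parameters $\nu_s$, then for fixed $\lambda,\ell>0$, with probability at least $1-e^{-\ell}$,
$$\max_{0\le n\le t}\sum_{s\le n}Y_s\le\frac\lambda2\sum_{s\le t}\nu_s^2+\frac\ell\lambda.\tag{3}$$

For a schedule $a$ of length $t$, write $Q(a)$ and $V(a)$ for its values of $Q_t$ and $V_t$, and set
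$$A(a)=\sum_{s\le t}a_s\big(f(x_s^a)-f(x^\star)\big),\quad Z(a)=\max_{s\le t}\|x^a_s-x^\star\|^2,\quad M(a)=\max_{0\le n\le t}\sum_{s\le n}a_s\Delta_s(x^a_s,x^\star).$$
Convexity and nonexpansiveness of the projection give
$$\|x^a_{s+1}-x^\star\|^2\le\|x^a_s-x^\star\|^2-2a_s\big(F(x^a_s,z_s)-F(x^\star,z_s)\big)+a_s^2\|g^a_s\|^2.\tag{4}$$
Summing over initial segments yields the pathwise bound
$$\max\{2A(a),Z(a)\}\le R^2+Q(a)+2M(a).\tag{5}$$

**Step 2: Comparing two schedules.**

**Lemma 4.1 (One step).** Let $\varphi$ be convex and $L$-smooth, and let $g=\nabla\varphi(x)$ and $h=\nabla\varphi(y)$. For admissible stepsizes $a,b$,
$$\|(x-ag)-(y-bh)\|^2+\iota\|ag-bh\|^2\le\|x-y\|^2-2(a-b)\big(\varphi(x)-\varphi(y)\big)+(1+\iota)(a-b)\big(a\|g\|^2-b\|h\|^2\big).$$

*Proof.* The left side equals $\|x-y\|^2-2\langle x-y,ag-bh\rangle+(1+\iota)\|ag-bh\|^2$. By [18, Theorem 2.1.5],
$$\langle g,x-y\rangle\ge\varphi(x)-\varphi(y)+\tfrac1{2L}\|g-h\|^2.$$
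Multiply this by $a$, and add $b$ times the same inequality with $x$ and $y$ exchanged. This gives
$$\langle x-y,ag-bh\rangle\ge(a-b)\big(\varphi(x)-\varphi(y)\big)+\tfrac{a+b}{2L}\|g-h\|^2.$$
Now use the identity $\|ag-bh\|^2=ab\|g-h\|^2+(a-b)(a\|g\|^2-b\|h\|^2)$. The total coefficient of $\|g-h\|^2$ is $(1+\iota)ab-(a+b)/L$, which is nonpositive by admissibility. ∎

For two schedules of length $t$, define
$$D(a,b)=\max_{0\le n\le t}\Big\{\|x^a_{n+1}-x^b_{n+1}\|^2+\iota\sum_{s\le n}\|a_sg^a_s-b_sg^b_s\|^2\Big\}.$$

**Lemma 4.2 (Two runs).** Let $a,b$ be deterministic admissible schedules with $|a_s-b_s|\le\rho\min\{a_s,b_s\}$ for all $s\le t$. Put $v=\sigma^2\max\{V(a),V(b)\}$ and fix $\beta,\ell>0$. With probability at least $1-3e^{-\ell}$,
$$D(a,b)\le4\rho\big(A(a)+A(b)+Q(a)+Q(b)\big)+8\rho^2v\ell,\tag{6}$$
$$M(b)\le M(a)+\beta\big(D(a,b)+\rho^2Z(a)\big)+v\ell/\beta,\tag{7}$$
$$M(a)\le\kappa Z(a)+v\ell/\kappa.\tag{8}$$

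*Proof.* Apply Lemma 4.1 to $F(\cdot,z_s)$, project, and sum over $s$. Since $f\ge f(x^\star)$ on $\mathcal X$,
$$|a_s-b_s|\,|f(x_s^a)-f(x^b_s)|\le\rho a_s\big(f(x_s^a)-f(x^\star)\big)+\rho b_s\big(f(x_s^b)-f(x^\star)\big).$$
Likewise, the last term in Lemma 4.1 is at most $2\rho(a_s^2\|g_s^a\|^2+b_s^2\|g_s^b\|^2)$. Therefore
$$D(a,b)\le2\rho\big(A(a)+A(b)+Q(a)+Q(b)\big)+2\max_{0\le n\le t}\sum_{s\le n}(a_s-b_s)\Delta_s(x^a_s,x^b_s).$$
The last sum has $\sum\nu_s^2\le\rho^2vD(a,b)$. By (3) with $\lambda=1/(2\rho^2v)$, its maximum is at most $D(a,b)/4+2\rho^2v\ell$. Rearranging gives (6).

The increments defining $M(b)$ and $M(a)$ differ by
$$b_s\Delta_s(x^b_s,x^a_s)+(b_s-a_s)\Delta_s(x_s^a,x^\star).$$
This has parameter at most $\sigma b_s(\|x^a_s-x_s^b\|+\rho\|x^a_s-x^\star\|)$, so $\sum\nu_s^2\le2v(D(a,b)+\rho^2Z(a))$. Taking $\lambda=\beta/v$ in (3) gives (7).

Finally, the increments of $M(a)$ have $\sum\nu_s^2\le vZ(a)$, and $\lambda=\kappa/v$ gives (8). ∎

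**Step 3: Describing a schedule at every precision.** Fix $t$. For $j\ge1$, let $\mathcal G_j$ be the countable set of schedules $a_s=\eta_0\exp(2^{-j}n_s)$ with $n\in\mathbb Z^t$. Put $r_j=t2^{-j}$ and $m_j=\min\{1,r_j^{1/4}\}$.

**Lemma 4.3 (Rounding).** There are probability distributions $\pi_j$ on $\mathcal G_j$ such that every schedule $\eta$ has approximations $\eta^{(j)}\in\mathcal G_j$ with
$$e^{-2^{1-j}}\eta_s\le\eta^{(j)}_s\le\eta_s,\qquad \log\frac1{\pi_j(\eta^{(j)})}\le2^{j+1}m_j^2(1+\Lambda_t)\log(et).$$

*Proof.* With $n_0=-1$ and $q=1/(1+r_j)$, define
$$\pi_j(a)=\prod_{s\le t}\frac{1-q}{1+q}\,q^{|n_s-n_{s-1}|}.$$
Let $y_s=2^j\log(\eta_s/\eta_0)$ and $n_s=\lfloor y_s-\vartheta\rfloor$ for $0\le s\le t$, where $\vartheta\in(0,1)$. Then $n_0=-1$ and $y_s-2<n_s<y_s$, which gives the first claim.

The average of $|n_s-n_{s-1}|$ over $\vartheta$ is $|y_s-y_{s-1}|$. Hence some $\vartheta$ gives $\sum_s|n_s-n_{s-1}|\le2^j\Lambda_t$. For that choice,
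$$2^{-j}\log\frac1{\pi_j(\eta^{(j)})}\le r_j\log(1+2/r_j)+\Lambda_t\log(1+r_j)\le2m_j^2+\Lambda_tm_j^2\log(et).$$
The last step uses $\log(1+y)\le\min\{y,\sqrt y\}$ and $1+r_j\le et$. ∎

Define the deterministic weights
$$w_j=\frac1{13}\Big(\frac{m_j}{\log(et)}+2^{-j/4}\Big).$$
Since $\sum_jm_j\le7\log(et)$ and $\sum_j2^{-j/4}\le6$, they sum to at most one.

**Step 4: One event for all schedules.** For every $t\ge1$ and $j\ge20$, apply Lemma 4.2 to every pair $(a,b)\in\mathcal G_j\times\mathcal G_{j+1}$ that satisfies its hypotheses, with
$$\rho=\rho_j:=2^{2-j},\qquad\beta=\kappa w_j2^{j-8},\qquad\ell=\log\frac{6t^22^j}{\alpha\,\pi_j(a)\pi_{j+1}(b)}.$$
The failure probabilities sum to at most $\frac\alpha2\sum_tt^{-2}\sum_j2^{-j}<\alpha$. Work on the event where no failure occurs. The rest of the proof is deterministic.

Take any $t$ and any admissible $\eta$. Its approximations are admissible and satisfy $V(\eta^{(j)})\le V_t$. Consecutive approximations satisfy the hypothesis of Lemma 4.2, because $e^{2^{1-j}}-1\le\rho_j$.

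Write $A_j,Q_j,Z_j,M_j$ for the quantities attached to $\eta^{(j)}$, and $D_j,\ell_j$ for those attached to $(\eta^{(j)},\eta^{(j+1)})$. Lemma 4.3 and $m_{j+1}\le m_j$ give
$$2^{-j}\ell_j\le6m_j^2(1+\Lambda_t)\log(et)+2^{-j}(j+3)\Gamma_t\le6\Gamma_t(13w_j)^2.$$
With $E=2^{10}\sigma^2V_t\Gamma_t$, it follows that
$$\sigma^2V_t\ell_j\le2^jw_j^2E.\tag{9}$$

**Step 5: Closing the bound.** A finite run depends continuously on its schedule. Thus $A_j,Q_j,Z_j$ converge to $A(\eta),Q(\eta),Z(\eta)$, and
$$H:=E+\sup_{j\ge20}(A_j+Q_j+Z_j)$$
is finite. By (6) and (9),
$$D_j+\rho_j^2Z_j\le(32+128+16)\,2^{-j}H\le2^{8-j}H.\tag{10}$$
Substituting into (7) gives $M_{j+1}\le M_j+w_j(\kappa H+2^8E/\kappa)$. Also, (8) gives $M_{20}\le\kappa H+2^{20}E/\kappa$. Summing,
$$\sup_jM_j\le2\kappa H+2^{21}E/\kappa.\tag{11}$$

In case (i), put $Q=Q(\eta)$. The triangle inequality gives $|\sqrt{Q_j}-\sqrt{Q_{j+1}}|\le\sqrt{D_j}$. By (10),
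$$\sqrt{Q_j}\le\sqrt Q+16\sqrt H\sum_{i\ge20}2^{-i/2}\le\sqrt Q+\sqrt{\kappa H}.$$
In case (ii), put $Q=G^2V_t$, so that $Q_j\le Q$. In both cases, $Q_j\le\frac32Q+3\kappa H$.

Let $P=R^2+\sup_jQ_j+2\sup_jM_j$. By (5), $A_j\le P/2$ and $Z_j\le P$, so $H\le E+\frac52P$. Together with (11), this gives
$$P\le R^2+\tfrac32Q+7\kappa H+2^{22}E/\kappa\le R^2+\tfrac32Q+0.175P+2^{29}E.$$
Consequently,
$$S_t\bar F_t=\lim_jA_j\le P/2\le R^2+Q+2^{29}E,$$
which is the theorem with $C=2^{39}$. ∎

### 4.2 Proof of Theorem 2.5

The loss has four parts. A linear term records the schedule in the iterate. A selector turns this record into a tiny displacement, in a direction specific to the schedule. An amplifier uses $\eta_sL>2$ to turn that displacement into one of constant size. Finally, a random penalty is placed on each direction, and some schedule reaches a direction that the sample never penalizes.

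Throughout, $T$ is sufficiently large in terms of $\delta$. Set
$$k=\lfloor T/8\rfloor,\qquad h=\frac{2^{-B}}{TN^3},\qquad\nu=\frac\delta2,\qquad\theta=\frac{\log N}{4T}.$$

**Step 1: Assigning directions.** By pigeonhole, there are a half-open interval $I$ of length $\eta_0$ and a subfamily $\mathcal H'$ of at least $N/T$ schedules with $S_k\in I$. For these schedules, $S_s\notin I$ whenever $s\ne k$.

Let $\mathcal W$ be the set of points of $h\mathbb Z^2$ in the unit disk. There are unit vectors $v_\omega\in\mathbb R^n_+$, indexed by $\omega\in\mathcal W$, with pairwise inner products at most $1/100$ and $n=O(T)$. To see this, draw independent uniform words in $\{1,\dots,200\}^m$. By the Chernoff bound, two words agree in more than $m/100$ places with probability at most $e^{-m/600}$. Thus a suitable collection exists for $m=\lceil1200\log|\mathcal W|\rceil=O(T)$. Encode each letter by a standard basis vector of $\mathbb R^{200}$, and normalize.

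Put $\tilde v_\omega=v_\omega$ if $T$ times the first coordinate of $\omega$ lies in $I$, and $\tilde v_\omega=0$ otherwise.

**Step 2: The loss.** Write $x=(w,u,y)\in\mathbb R^2\times\mathbb R^n\times\mathbb R^n$, and start at $x_1=0$.

*The selector.* Let $\lambda=h^2/100$ and define
$$\psi(w,u)=\max_{\omega\in\mathcal W}\Big\{2\langle\omega,w\rangle-\|\omega\|^2-\frac{h^2}8\langle\tilde v_\omega,u\rangle\Big\},\qquad\Phi(\xi)=\min_{\xi'}\big\{\lambda\psi(\xi')+\tfrac12\|\xi-\xi'\|^2\big\}.$$
The affine pieces have slopes of norm at most $3$. The Moreau envelope $\Phi$ is therefore convex, $1$-smooth and $3\lambda$-Lipschitz.

Suppose that $\|w-\omega\|\le h/4$ and $\|u\|\le1$. Then the piece $\omega$ exceeds every other piece by at least $(3h/4)^2-(h/4)^2-h^2/4=h^2/4$. Since this exceeds $18\lambda$, the piece remains maximal after moving by $-\lambda$ times its slope. Hence $\nabla\Phi$ equals $\lambda$ times that slope, and
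$$\nabla_u\Phi(w,u)=-\chi\tilde v_\omega,\qquad\chi:=h^4/800.\tag{12}$$

*The amplifier.* Let $L_0=(2+3\delta)/\eta_0$, and define the acute angle $\phi$ by $\sin\phi=\nu\eta_0$. Consider the product of planar wedges
$$K=\{(u,y):|u_i|\cos\phi\le y_i\sin\phi\text{ for all }i\}.$$
Let $\Psi$ be the Moreau envelope of $\operatorname{dist}(\cdot,K)$ with parameter $1/L_0$. It is nonnegative, convex, $1$-Lipschitz and $L_0$-smooth, and it vanishes on $K$. Outside $K$, its gradient is $\min\{L_0\operatorname{dist}(\cdot,K),1\}$ times the unit vector pointing away from the projection onto $K$.

*The sample.* A sample is an independent pair $z=(\zeta,\mathcal A)$. The number $\zeta$ is uniform on $\{1,\dots,N^3\}/N^3$. The set $\mathcal A\subseteq\mathcal W$ contains each point independently with probability $\theta$. Put
$$C_{\mathcal A}=\{y:\langle v_\omega,y\rangle\le\nu/100\text{ for all }\omega\in\mathcal A\},$$
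$$F(x,z)=-\frac1T\langle(1,\zeta),w\rangle+\Phi(w,u)+\Psi(u,y)+\frac12\operatorname{dist}^2(y,C_{\mathcal A}).$$
This loss is convex, with smoothness constant at most $L_0+2\le L$. Its gradient has norm at most $3$ on the unit ball. Hoeffding's lemma then gives Assumption 1.2 with $\sigma=3$.

**Step 3: Some schedule avoids the penalty.** For $\eta\in\mathcal H'$, define its record
$$\omega_s(\eta)=\frac1T\sum_{i<s}\eta_i\,(1,\zeta_i)\in\mathcal W.$$
Two schedules differ at some step $i\le k$. Conditioning on all the $\zeta$'s except $\zeta_i$ shows that their records at time $k+1$ coincide with probability at most $N^{-3}$. All these records are therefore distinct, except with probability at most $1/N$.

Condition on $\zeta$'s for which they are distinct. Each record is absent from $\mathcal A_1\cup\dots\cup\mathcal A_T$ independently, with probability $(1-\theta)^T\ge e^{-2\theta T}=N^{-1/2}$. The probability that none is absent is at most $\exp(-\sqrt N/T)\le1/N$.

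With probability at least $1-2/N$, we may thus fix $\eta\in\mathcal H'$ whose record $\omega^*=\omega_{k+1}(\eta)$ is absent. Write $v=v_{\omega^*}$.

**Step 4: The run.** We first compute the recursion without the projection and the penalty. The selector moves $w$ by at most $3\lambda S_T\le h/4$ in total, so $\|w_s-\omega_s(\eta)\|\le h/4$. As long as $\|u_s\|\le1$, which the induction below maintains, (12) shows that the selector acts on $u$ only at step $k+1$. Therefore $(u_s,y_s)=0$ for $s\le k+1$, and
$$(u_{k+2},y_{k+2})=(\eta_{k+1}\chi v,\,0).$$

Suppose that $(u_s,y_s)=(\pm p_sv,q_sv)$ with $p_s,q_s\ge0$, and that
$$r_s:=L_0(p_s\cos\phi-q_s\sin\phi)>0.$$
Projection onto a cone is positively homogeneous, and $v$ is a nonnegative unit vector. Hence the distance to $K$ is $r_s/L_0$, with unit normal $(\pm v\cos\phi,-v\sin\phi)$. Put $m_s=\min\{r_s,1\}$. The next point is $(\mp p_{s+1}v,q_{s+1}v)$, where
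$$p_{s+1}=\eta_sm_s\cos\phi-p_s,\qquad q_{s+1}=q_s+\eta_sm_s\sin\phi.$$
Consequently,
$$r_{s+1}=\gamma_sm_s-r_s-e_s,\qquad\gamma_s=\eta_sL_0\cos2\phi,\qquad e_s=2L_0q_s\sin\phi.\tag{13}$$
We have $\eta_sL_0\le3$. Moreover, $\gamma_s\in[\gamma_-,\gamma_+]$, where $\gamma_-=(2+3\delta)\cos2\phi\ge2+2\delta$ and $\gamma_+=1.05\gamma_-\le\gamma_-+1/4$.

We claim that, for $k+2\le s\le T$,
$$0<r_s\le\gamma_+-1,\qquad m_{s+1}\ge\min\{(1+\delta)m_s,\tfrac12\}.\tag{14}$$
Initially $r_{k+2}\in[\chi,3\chi]$. Assume the first assertion at time $s$ and the second at all earlier times. Then $m_i\le2m_s$ for $k+2\le i<s$, so
$$0\le e_s=2\sin^2\!\phi\sum_{i=k+2}^{s-1}\eta_iL_0m_i\le12\nu^2m_s\le\delta m_s.$$
If $r_s\le1$, then (13) gives $r_{s+1}\in[(1+\delta)r_s,\gamma_+-1]$. If $r_s>1$, it gives $r_{s+1}\in[\tfrac34-\delta,\gamma_+-1]$. In either case $r_{s+1}>0$, so $0<p_{s+1}\le\eta_s$, and the induction continues. This proves (14).

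Now $\log(1/\chi)\le0.03\,\delta T+O(\log T)$ and $\log(1+\delta)\ge\delta/2$. By (14), $m_s\ge1/2$ for all $s\ge\lfloor T/4\rfloor$. It follows that
$$\frac{\nu}{2T}\Big(s-\frac T4\Big)_+\le q_s\le\nu\qquad(s\le T+1).\tag{15}$$

This trajectory has $\|w_s\|,\|u_s\|\le2/\sqrt T$ and $\|y_s\|\le1/8$, so the projection is inactive. Also, $\langle v_\omega,y_s\rangle\le\nu/100$ for every $\omega\ne\omega^*$, and $\omega^*\notin\mathcal A_s$. Thus $y_s\in C_{\mathcal A_s}$, and the penalty has zero gradient at every step. The computed trajectory is therefore the actual run.

**Step 5: The population error.** The $y$-component of $\bar x_t$ is $\bar q_tv$, where $\bar q_t=S_t^{-1}\sum_{s\le t}\eta_sq_s$. For $t\in[T/2,T]$, (15) gives
$$\bar q_t\ge\frac{\nu(t-T/4)^2}{4.2\,tT}\ge\frac\nu{50}.$$
A fresh sample contains $\omega^*$ with probability $\theta$, and in that case $\operatorname{dist}(\bar q_tv,C_{\mathcal A})\ge\nu/100$. Comparing with the origin,
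$$f(\bar x_t)-f(x^\star)\ge f(\bar x_t)-f(0)\ge\frac\theta2\Big(\frac\nu{100}\Big)^2-\frac2T-3\lambda.$$
Since $\theta\ge1/(4\sqrt T)$, the first term dominates. The right side is at least $c(\log N)/T$, with $c$ depending only on $\delta$. ∎

## A Additional proofs

### A.1 Proof of Proposition 2.3

By Hoeffding's lemma, $\Delta_s(x,y)$ is conditionally sub-Gaussian with parameter $G\|x-y\|$. Let $\varphi=F(\cdot,z_s)$, and let $x'$ be the implicit step from $x\in\mathcal X$ with stepsize $a$. Its optimality condition is
$$a\big(\varphi(x')-\varphi(y)\big)\le\langle x-x',x'-y\rangle\qquad(y\in\mathcal X).\tag{16}$$
Taking $y=x$ gives $\|x-x'\|\le aG$ and $0\le\varphi(x)-\varphi(x')\le aG^2$. Taking $y=x^\star$, and using
$$2a\big(\varphi(x)-\varphi(x')\big)\le a^2G^2+\|x-x'\|^2,$$
gives (4) with $G$ in place of $\|g_s^a\|$.

Let $y'$ be the implicit step from $y$ with stepsize $b$. Apply (16) to each of $x',y'$ with the other as comparison point, and add. This gives
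$$\|x'-y'\|^2\le\|x-y\|^2-2(a-b)\big(\varphi(x')-\varphi(y')\big).$$
In particular, runs depend continuously on their schedules. If $|a-b|\le\rho\min\{a,b\}$, the right side is at most
$$\|x-y\|^2-2(a-b)\big(\varphi(x)-\varphi(y)\big)+2\rho G^2(a^2+b^2).$$
This is the one-step estimate used in Lemma 4.2, with $\iota=0$ and $Q(a):=G^2V(a)$. Smoothness and admissibility were needed only to obtain that estimate. The rest of Section 4.1 applies unchanged. ∎

### A.2 Proof of Proposition 2.4

Let $m=T/k$ and $\mu=\frac23(2\pi m)^{-1/2}\ge\frac14\sqrt{k/T}$. Take $x_1=1$ and $F(x,z)=(\mu+z)x$, with $z$ standard normal. Split time into $k$ blocks of length $m$. Use the stepsize $2\eta_0$ on blocks where the sum of the $z_s$ is negative, and $\eta_0$ on the others. Then $\Lambda_T\le k\log2$.

Let $Y_n=\sum_{s\le n}\eta_s(\mu+z_s)$. Its increments over whole blocks are independent, with mean
$$\eta_0\Big(\tfrac32\mu m-\sqrt{m/(2\pi)}\Big)=0.$$
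By Doob's inequality, the largest absolute partial sum within one block has $L^2$ norm at most $2\eta_0(\mu m+2\sqrt m)\le5\eta_0\sqrt m$. The maximum of these over all blocks therefore has $L^2$ norm at most $5\eta_0\sqrt T$. Applying Doob's inequality again at the block endpoints gives
$$\big\|\max_{n\le T}|Y_n|\big\|_{L^2}\le10\eta_0\sqrt T+5\eta_0\sqrt T.$$
By Markov's inequality, $\max_n|Y_n|\le1/4$ with probability at least $1-3600\eta_0^2T\ge0.9$.

The projected recursion satisfies $1-x_{n+1}\le(1-x_n+Y_n-Y_{n-1})_+$. On the event above, it follows that
$$1-x_{n+1}\le\max_{0\le i\le n}(Y_n-Y_i)\le\tfrac12.$$
Hence $f(\bar x_T)-f(0)=\mu\bar x_T\ge\frac18\sqrt{k/T}$. ∎
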